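\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The Exact Worst-Case Error of Euler's Method for Sampled Switched Systems under a Step-Size Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case global error of the forward Euler method for autonomous vector fields with Lipschitz constant $L$ and one-sided Lipschitz constant $\lambda$ in the Euclidean norm. Suppose that $N$ steps of size $h$ are taken, with $Lh+(N-1)L^2h^2\le1$. If the initial error is at most $\delta$ and the field has norm at most $M$ at the first Euler point, then the final error is at most
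\[
\delta e^{\lambda Nh}+\frac ML\,\bigl|e^{zNh}-(1+hz)^N\bigr|,\qquad z=\lambda+i\sqrt{L^2-\lambda^2}.
\]
This value is attained in every dimension $n\ge2$. The step-size condition cannot be relaxed, uniformly in $\lambda$, by more than a constant factor. Under this condition, the result gives the optimal radius for the balls used by Le Co\"ent, De Vuyst, Chamoin and Fribourg to control sampled switched systems, and it makes their convexity test unnecessary.
\end{abstract}

\section{Introduction}

A symbolic controller for a switched system is certified by enclosing all the trajectories that start in a given set. Le Co\"ent, De Vuyst, Chamoin and Fribourg \cite{LDCF} proposed a particularly cheap enclosure: a ball whose center follows the forward Euler scheme. Their main theorem gives a valid radius in terms of the initial radius $\delta$, a Lipschitz constant $L$, a \emph{one-sided Lipschitz} (OSL) constant $\lambda$, and a bound $M$ on the vector field. A smaller radius follows from the classical defect estimate of Dahlquist \cite{Dahlquist,HNW}. In general, neither radius is attained.

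In this paper, we find the smallest valid radius. Among the fields with constants $L$ and $\lambda$, there is the planar spiral
\[
\dot w=zw+M,\qquad w\in\mathbb C,\quad z=\lambda+i\sqrt{L^2-\lambda^2}.
\]
We show that no field with the same constants and the same initial speed, in any dimension, has a larger Euler error than this one (Theorem~\ref{th:main}). This holds at all times during $N$ steps of size $h$, provided that
\[
Lh+(N-1)L^2h^2\le 1 .
\]
For one step, the condition reads $Lh\le1$. On a horizon $\tau=Nh$, it holds as soon as $L^2h\tau\le3/4$, so any fixed horizon is covered once $h$ is small enough. A condition of this kind is needed (Proposition~\ref{prop:need}). For globally Lipschitz contracting fields and $L^2h\le|\lambda|/6$, we also obtain the exact worst case of the maximal error over the infinite horizon (Corollary~\ref{cor:inf}).

The usual error analysis adds up the norms of the propagated local errors. It cannot be exact, because the local errors of the spiral point in different directions. We have to show that a nonlinear field cannot gain by aligning them. For this, we compare the Euler polygon at time $r$ with the exact solution at another time $p(r)$, chosen so that the errors of the spiral do become aligned. The time change can create a term of the wrong sign. We show that this term is compensated by a loss of speed in the remaining Euler steps.

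The optimal radius is moreover convex on each step. Sufficient conditions for convexity of the radius were left as future work in \cite{LDCF}, where it is tested numerically for each control pattern. With the new radius, and under our step-size condition, no test is required.

\medskip
\noindent\textbf{Plan.}
Section~\ref{sec:rw} discusses earlier results. Section~\ref{sec:osl} states and proves the error bound. Section~\ref{sec:appl} applies it to control synthesis. Section~\ref{sec:cmp} compares it with the known radii and examines the step-size condition. Section~\ref{sec:fr} lists what remains open.

\section{Related work}\label{sec:rw}

The radius of \cite{LDCF} is reused, together with its convexity assumption, in \cite{LF}. Error bounds based on logarithmic norms or OSL constants go back to Dahlquist and Lozinskii; see \cite{Dahlquist}, \cite[Section I.10]{HNW} and \cite{Soderlind}. The resulting estimate, recalled in \eqref{eq:classical} below, is the best earlier bound that we know under our hypotheses. It already has the correct leading term as $h\to0$ on a fixed horizon. Our bound is strictly smaller whenever $|\lambda|<L$, $M>0$ and $t>0$.

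Other recent analyses of Euler's method under OSL conditions give decay of the error under strong monotonicity and co-coercivity \cite{JSF}, bounds uniform in time \cite[Lemma~7]{Lu}, \cite{BGM}, or first-order bounds that separate the symmetric and skew parts of the Jacobian \cite{TC}. For fields that differ from $-\mathrm{Id}$ by a nonexpansive map, there are also the inequalities of Chernoff and Kobayashi type, see \cite{Vigeral}. These results are upper bounds, and do not identify the worst case at a given step size.

Three ideas behind our proof have precedents. For linear systems with constant coefficients, a theorem of von Neumann reduces norm estimates to the scalar complex test equation \cite[Section IV.11]{HW}. Comparing two trajectories at different times is the principle of Kobayashi's inequality \cite{Kobayashi}. Combining pairwise quadratic inequalities, with weights fitted to a conjectured extremal example, is the approach of performance estimation in optimization \cite{DT,Ryu}. To our knowledge, the exact worst-case error in the nonlinear class, and the time change that yields it, are new.

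\section{Sampled switched systems and the optimal Euler radius}\label{sec:osl}

\subsection{Setting and hypotheses}

We keep the framework of \cite{LDCF}. The state $x(t)\in\R^n$ obeys $\dot x(t)=f_{\sigma(t)}(x(t))$, where $\sigma$ takes its values in a finite set $U$ of \emph{modes} and changes only at multiples of a period $\tau>0$. A \emph{pattern} is a finite sequence of modes, each applied for one period. We write $\phi_j(t;x^0)$ and $\phi_\pi(t;x^0)$ for the solution issued from $x^0$ under the mode $j$ and under the pattern $\pi$. The norm is Euclidean, and $B(x,\delta)$ is a closed ball.

Each period is divided into $N\ge1$ Euler steps of size $h=\tau/N$. We fix a set $T\subseteq\R^n$ and assume, for all $j\in U$:
\begin{itemize}
\item[(H0)] $f_j$ is locally Lipschitz on $\R^n$, and its solutions exist for all $t\ge0$.
\item[(H1)] There are $L_j>0$ and $\lambda_j\in[-L_j,L_j]$ such that, for all $x,y\in T$,
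\[
\|f_j(x)-f_j(y)\|\le L_j\|x-y\|,\qquad \langle f_j(x)-f_j(y),x-y\rangle\le\lambda_j\|x-y\|^2 .
\]
\item[(H2)] $L_jh+(N-1)L_j^2h^2\le1$.
\end{itemize}
By the Cauchy--Schwarz inequality, the restriction $|\lambda_j|\le L_j$ loses nothing. Since $L_jh-L_j^2h^2\le1/4$, (H2) holds if $L_j^2h\tau\le3/4$. It also holds for every $N$ if $L_j\tau\le1$.

\begin{remark}
In \cite{LDCF}, $L_j$ is computed on a safety set $S$ and $\lambda_j$ on a larger set. Here both constants refer to the same set $T$. For control synthesis, $T=S$ will suffice (Corollary~\ref{cor:safe}).
\end{remark}

\subsection{The Euler polygon and its error}

For $t=kh+s$, with $k$ a nonnegative integer and $0\le s\le h$, the Euler polygon is
\[
\tilde\phi_j(t;\tilde x^0)=y_k+sf_j(y_k),\qquad\text{where } y_0=\tilde x^0,\quad y_{k+1}=y_k+hf_j(y_k).
\]

\begin{definition}
Let $z_j=\lambda_j+i\sqrt{L_j^2-\lambda_j^2}$. For $t=kh+s$ as above and $\delta,M\ge0$, set
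\[
\eps_j(t)=\frac{e^{z_jt}-(1+hz_j)^k(1+sz_j)}{z_j},\qquad
\rho_j(t;\delta,M)=\delta e^{\lambda_jt}+M|\eps_j(t)| .
\]
\end{definition}

\begin{theorem}\label{th:main}
Assume (H0--H2). Let $j\in U$, $\tilde x^0\in\R^n$, $\delta\ge0$ and $M\ge\|f_j(\tilde x^0)\|$.
\begin{enumerate}
\item Let $x^0\in B(\tilde x^0,\delta)$ and $t\in[0,\tau]$. Suppose that the curves $\phi_j(\cdot;x^0)$, $\phi_j(\cdot;\tilde x^0)$ and $\tilde\phi_j(\cdot;\tilde x^0)$ stay in $T$ on $[0,t]$. Then
\[
\|\phi_j(t;x^0)-\tilde\phi_j(t;\tilde x^0)\|\le\rho_j(t;\delta,M).
\]
\item If $n\ge2$, there is an affine field that satisfies (H1) on $\R^n$ with the same constants, has norm $M$ at $\tilde x^0$, and gives equality at each $t$ for some $x^0\in B(\tilde x^0,\delta)$.
\end{enumerate}
\end{theorem}

Before the proof, we recall the classical bound. We drop the index $j$, and write $u_k=f(y_k)$ and $P_k=(1+hz)^k$. Whenever a time $r$ is considered, $k$ denotes the index of the step containing $r$, and $s=r-kh$.

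The defect estimate \cite[Section I.10]{HNW} says the following. If $x$ is a solution, $y$ is continuous and piecewise $C^1$, and both stay in a set where $f$ is OSL with constant $\lambda$, then
\begin{equation}\label{eq:defect}
\|x(t)-y(t)\|\le e^{\lambda t}\|x(0)-y(0)\|+\int_0^te^{\lambda(t-r)}\|y'(r)-f(y(r))\|\,dr .
\end{equation}
For the Euler polygon, $\|y'-f(y)\|\le Ls\|u_k\|$. Moreover, (H1) gives
$\|u_{k+1}\|^2\le(1+2\lambda h+L^2h^2)\|u_k\|^2$, so that $\|u_k\|\le M|P_k|$. Hence, without using (H2),
\begin{equation}\label{eq:classical}
\|\phi(t;x^0)-\tilde\phi(t;\tilde x^0)\|\le\delta e^{\lambda t}+M\eps_{\rm cl}(t),\qquad
\eps_{\rm cl}(t)=\int_0^t\bigl|ze^{z(t-r)}sP_k\bigr|\,dr .
\end{equation}
On the other hand, $\eps(0)=0$ and $\eps'=z\eps+zsP_k$, so that
\begin{equation}\label{eq:int}
\eps(t)=\int_0^tze^{z(t-r)}sP_k\,dr .
\end{equation}
Theorem~\ref{th:main} thus asserts that the modulus in \eqref{eq:classical} can be moved outside the integral.

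\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Attainment.}
Identify $\R^n$ with $\mathbb C\times\R^{n-2}$, with origin at $\tilde x^0$, and let $f(w,\hat w)=(zw+M,\lambda\hat w)$. This field satisfies (H1). For $x^0=(w^0,0)$, the error at time $t$ is $(e^{zt}w^0+M\eps(t),0)$. Choosing $|w^0|=\delta$, with an argument that aligns the two terms, proves item~2.

\paragraph{Reductions.}
Write $x(r)=\phi(r;\tilde x^0)$ and $y(r)=\tilde\phi(r;\tilde x^0)$. By \eqref{eq:defect}, $\|\phi(t;x^0)-x(t)\|\le\delta e^{\lambda t}$. For item~1, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\|x(t)-y(t)\|\le\|u_0\|\,|\eps(t)| .
\end{equation}
This is trivial if $t=0$ or $u_0=0$. Otherwise, we rescale time and space so that $L=1$ and $\|u_0\|=1$.

If $\lambda=1$, then $z=1$ and $\eps=\eps_{\rm cl}$, so \eqref{eq:goal} follows from \eqref{eq:classical}. If $\lambda=-1$, then (H1) gives $\|f(a)-f(b)+a-b\|^2\le0$ for $a,b\in T$. Thus $f(a)=u_0-(a-y_0)$ on $T$, and $x(t)-y(t)=\eps(t)u_0$. We may therefore assume
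\[
z=e^{i\psi}=\lambda+i\omega,\qquad 0<\psi<\pi,\qquad \omega=\sin\psi>0 .
\]
Then $\bar z=1/z$, $z^2=2\lambda z-1$, and $(1,z)$ is a real basis of $\mathbb C$.

The time $t$ is now fixed, and we truncate the last step so that it ends at $t$. The nodes are $t_k=kh$ for $k<q$ and $t_q=t$, where $q=\lceil t/h\rceil\le N$. The steps $h_k=t_{k+1}-t_k$ satisfy $h_k\le h_0\le h$. Accordingly, we redefine $y_q=y(t)$, $u_q=f(y_q)$ and $P_q=P_{q-1}(1+h_{q-1}z)$. With $\Log$ the principal logarithm, set
\begin{gather*}
m(s)=|1+sz|^2=1+2\lambda s+s^2,\qquad \ell(r)=k\Log(1+hz)+\Log(1+sz),\\
Q=e^{\ell(t)-zt},\qquad D=1-Q .
\end{gather*}
Thus $e^{\ell(r)}=P_k(1+sz)$ and $\eps(t)=e^{zt}D/z$.

The first two lemmas concern only the spiral. The first one is the only place where (H2) is used.

\begin{lemma}\label{lem:D}
The following hold.
\begin{enumerate}
\item $\Log Q=\ell(t)-zt$.
\item $|\eps(t)|\ge\cos(1)\,\eps_{\rm cl}(t)>0$, $\re(D/z^2)>0$ and $\im(z/D)<0$.
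\item The function $c(s)=\omega+s\im\bigl((z^2+sz)/D\bigr)$ is nonnegative on $[0,h_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let
\begin{equation}\label{eq:Lambda}
\Lambda(s)=sz-\Log(1+sz)=\int_0^s\frac{\xi z^2+\xi^2z}{m(\xi)}\,d\xi .
\end{equation}
Then $\im\Lambda(s)=\omega\int_0^s(1-1/m(\xi))\,d\xi$. Since $(1-\xi)^2\le m(\xi)\le(1+\xi)^2$, we have
\[
-\omega\frac{s^2}{1-s}\le\im\Lambda(s)\le\omega s^2\qquad(0\le s<1).
\]
Now (H2) reads $(N-1)h^2\le1-h$, and $h<1$ if $N\ge2$. Hence, for every $s\in[0,h]$ and every set $I$ of at most $N-1$ step indices,
\begin{equation}\label{eq:phase}
\Bigl|\,\omega s+\sum_{l\in I}\im\Lambda(h_l)\Bigr|\le\omega\le1 .
\end{equation}

\emph{Item 1.} Put $\zeta=h_0z+\sum_{l=1}^{q-1}\Lambda(h_l)$, so that $zt-\ell(t)=\zeta-\Log(1+h_0z)$. By \eqref{eq:phase}, $|\im\zeta|\le1$. Since $\re(1+h_0z)>0$, we get $|\im(zt-\ell(t))|\le1+\pi/2<\pi$.

\emph{Item 2.} By \eqref{eq:int},
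\[
\frac D{z^2}=\int_0^tse^{-zr}P_k\,dr,\qquad\text{where}\quad e^{-zr}P_k=\exp\Bigl(-sz-\sum_{l<k}\Lambda(h_l)\Bigr).
\]
By \eqref{eq:phase}, the integrand lies in the convex sector $|\arg|\le\omega$, and $\omega\le1$. This gives the first two assertions. It also shows that $D/z$ has an argument in $[\psi-\omega,\psi+\omega]$. This interval lies in $(0,\pi)$, because $\sin\psi<\min(\psi,\pi-\psi)$. So $\im(z/D)<0$.

\emph{Item 3.} By item 2, $c$ is a concave quadratic, and $c(0)>0$. It suffices to show $c(h_0)\ge0$. Let $V=e^\zeta=(1+h_0z)/Q$. Then $V-1-h_0z=(1+h_0z)D/Q\ne0$, and
\[
\frac{z(V-1)}{V-1-h_0z}=z+\frac{h_0z^2}{1+h_0z}\Bigl(\frac1D-1\Bigr)=\frac{z+h_0+h_0(z^2+h_0z)/D}{m(h_0)} .
\]
Taking imaginary parts gives
\[
\frac{\omega|V-1|^2-h_0\im V}{|V-1-h_0z|^2}=\frac{c(h_0)}{m(h_0)} .
\]
Write $\zeta=\xi+i\gamma$, with $|\gamma|\le1$. If $\gamma\le0$, then $\im V\le0$ and we are done. Let $\gamma>0$. By \eqref{eq:Lambda}, $\zeta=az^2+bz$ with real numbers $a\ge0$ and $b\ge h_0$. Hence $\gamma=\omega(2\lambda a+b)$, and
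\[
|\zeta|^2=a^2+b(2\lambda a+b)\ge h_0\gamma/\omega .
\]
Using $2-2\cos\gamma=2\tan(\gamma/2)\sin\gamma\ge\gamma\sin\gamma$, we obtain
\[
e^{-\xi}|V-1|^2=2\cosh\xi-2\cos\gamma\ge\xi^2+\gamma\sin\gamma\ge\frac{\sin\gamma}\gamma|\zeta|^2\ge\frac{h_0\sin\gamma}\omega .
\]
This is the inequality $\omega|V-1|^2\ge h_0\im V$.
\end{proof}

We now construct the time change. Geometrically, each point of the polygon $e^{\ell(r)}$ is carried backwards by the flow of $\dot w=zw$ onto the straight segment from $1$ to $Q$, and $p(r)$ is the time that this takes. Primes denote derivatives with respect to $r$.

\begin{lemma}\label{lem:clock}
There are increasing homeomorphisms $p:[0,t]\to[0,t]$ and $\theta:[0,t]\to[0,1]$, of class $C^1$ on each closed step, such that
\begin{equation}\label{eq:line}
e^{\ell(r)-zp(r)}=1-\theta(r)D .
\end{equation}
They satisfy $p'(0)=1$ and $\lim_{r\to0}\theta(r)/r^2>0$. On the open step $(t_k,t_{k+1})$, define real functions $\mu,\alpha,\beta,K$ and a complex function $E$ by
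\[
\mu=\frac{\theta'}\theta,\qquad E=\beta+\alpha z=\frac{e^{zp}\theta D}{zP_k},\qquad K=\theta\Bigl(1+\frac{s\beta}{|E|^2}\Bigr).
\]
Then $\alpha>0$, $p'>0$, and
\begin{equation}\label{eq:ode}
\mu\alpha=sp',\qquad \mu\beta=p'-1,\qquad K'=p'\,\frac{\theta\beta}{|E|^2}.
\end{equation}
Moreover, $K$ extends to a $C^1$ function on $[t_k,t_{k+1}]$, with
\begin{equation}\label{eq:Kends}
K(t_k)\ge0,\qquad m(h_k)K(t_{k+1})\ge\theta(t_{k+1})-1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} For $\theta\in[0,1]$, let $Y=1/D-\theta$. By Lemma~\ref{lem:D}(2), $\im(zY)<0$. In particular, the segment described by $1-\theta D=DY$ avoids $0$. As it starts at $1$, it also avoids the negative real axis. Set
\[
H(\theta)=\im\bigl(\bar z\Log(1-\theta D)\bigr),\qquad g(r)=\im\bigl(\bar z\ell(r)\bigr).
\]
Then
\[
\frac{dH}{d\theta}=-\im\frac1{zY}<0,\qquad g'=\im\frac1{1+sz}=-\frac{s\omega}{m(s)} .
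\]
Also $H(0)=g(0)=0$, and $H(1)=g(t)$ by Lemma~\ref{lem:D}(1). So $\theta=H^{-1}\circ g$ is an increasing homeomorphism onto $[0,1]$. On each closed step, $\theta'$ is the product of $s$ and a positive continuous function. This gives the behavior of $\theta$ at $0$.

By construction, $p=\bar z\bigl(\ell-\Log(1-\theta D)\bigr)$ is real. It satisfies \eqref{eq:line}, $p(0)=0$ and $p(t)=t$. Differentiating gives
\[
zp'=\frac z{1+sz}+\frac{\theta'}Y ,
\]
whence $p'(0)=1$. By \eqref{eq:line}, $E$ has the two further expressions
\begin{equation}\label{eq:E}
E=\frac{(1+sz)\theta}{zY}=\frac1z\Bigl(\frac{e^{zp}}{P_k}-1-sz\Bigr).
\end{equation}
With the first one, the formula for $p'$ becomes $p'(1+sz)-1=\mu E$. Its coordinates in the basis $(1,z)$ are the first two identities of \eqref{eq:ode}. Differentiating the second expression gives
\begin{equation}\label{eq:Eprime}
E'=p'(zE+1+sz)-1=(p'z+\mu)E .
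\end{equation}

\emph{Positivity.} The $z$-coordinate of \eqref{eq:Eprime} is
\[
\alpha'=p'(\beta+2\lambda\alpha)+\mu\alpha=\mu\Bigl(1+\frac{\beta+2\lambda\alpha}s\Bigr)\alpha .
\]
The factor in front of $\alpha$ is continuous on the open step. So $\alpha$ is either identically zero or nowhere zero there. As $s\to0$, $\omega\alpha/\theta=\im\frac{1+sz}{zY}$ tends to the value of $\im\frac1{zY}$ at $t_k$, which is positive. Hence $\alpha>0$ and $p'=\mu\alpha/s>0$. In particular, $p$ is an increasing homeomorphism of $[0,t]$.

\emph{The function $K$.} Let $G=\theta\beta/|E|^2$, so that $K=\theta+sG$. From $z\bar E=\beta z+\alpha$ we get $\omega G=\im(z\theta/E)$ and $\im(z^2\bar E)=\omega(2\lambda\beta+\alpha)$. By \eqref{eq:Eprime}, $(\theta/E)'=-p'z\theta/E$. Therefore $G'=-p'\theta(2\lambda\beta+\alpha)/|E|^2$. Using $sp'=\mu\alpha$ and $|E|^2=\beta^2+2\lambda\alpha\beta+\alpha^2$, we find
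\[
K'=G+\mu\theta\Bigl(1-\frac{\alpha(2\lambda\beta+\alpha)}{|E|^2}\Bigr)=G(1+\mu\beta)=p'G .
\]
Finally, \eqref{eq:E} gives $z\theta/E=(z^2+sz)Y/m(s)$. Hence
\[
m(s)K=m(s)\theta+\frac s\omega\im\frac{z^2+sz}D-\theta s(2\lambda+s)=\theta-1+\frac{c(s)}\omega .
\]
This formula extends $K$ to the closed step. It gives $K(t_k)=\theta(t_k)\ge0$, and Lemma~\ref{lem:D}(3) gives the other inequality of \eqref{eq:Kends}.
\end{proof}

The next two lemmas concern the nonlinear field. For $0\le s\le h_k$, let
\[
\eta_k(s)=\lambda s\|u_k\|^2-\langle f(y_k+su_k)-u_k,u_k\rangle .
\]
This is the slack of the OSL inequality along the $k$-th edge of the polygon. For $0\le k\le q$, let $v_k=\|u_k\|^2/|P_k|^2$. This is the squared speed relative to that of the spiral, and $v_0=1$.

\begin{lemma}\label{lem:slack}
For $0\le s\le h_k$, we have $0\le2\eta_k(s)\le m(h_k)|P_k|^2(v_k-v_{k+1})$.
\end{lemma}

\begin{proof}
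The OSL inequality for two points of the edge shows that $\eta_k$ is nondecreasing, and $\eta_k(0)=0$. Since $\|u_{k+1}-u_k\|\le h_k\|u_k\|$,
\[
\|u_{k+1}\|^2=\|u_k\|^2+2\langle u_{k+1}-u_k,u_k\rangle+\|u_{k+1}-u_k\|^2\le m(h_k)\|u_k\|^2-2\eta_k(h_k).
\]
We conclude with $|P_{k+1}|^2=m(h_k)|P_k|^2$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $x\in T$, $0<s\le h_k$ and $w=x-y_k-su_k$. Let $\alpha>0$, $\beta\in\R$ and $E=\beta+\alpha z$. Set
\[
\Psi=\Bigl(\lambda+\frac s{2\alpha}\Bigr)\|w\|^2+\frac s{2\alpha}|E|^2\|u_k\|^2-\Bigl\langle w,\,f(x)-u_k+\frac{s\beta}\alpha u_k\Bigr\rangle .
\]
Then: (a) $\Psi\ge\beta\eta_k(s)$; and (b) $\Psi\ge0$ if $|E|^2+s\beta\ge0$.
\end{lemma}

\begin{proof}
Write $u=u_k$ and $\Delta=f(x)-u$.

(a) Let $\Delta_0=f(y_k+su)-u$, so that $\|\Delta_0\|\le s\|u\|$. The OSL inequality for $x$ and $y_k+su$, followed by Young's inequality, gives
\begin{align*}
\langle w,\Delta\rangle&\le\lambda\|w\|^2+\langle w-\beta u,\Delta_0\rangle+\beta\langle u,\Delta_0\rangle\\
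&\le\lambda\|w\|^2+\frac s{2\alpha}\|w-\beta u\|^2+\frac{s\alpha}2\|u\|^2+\beta\lambda s\|u\|^2-\beta\eta_k(s).
\end{align*}
Expanding $\|w-\beta u\|^2$ gives (a).

(b) This time we compare $x$ directly with $y_k$. Let $w_0=x-y_k=w+su$, and
\[
\nu=|E+s|^2=|E|^2+2s(\beta+\lambda\alpha)+s^2>0,\qquad a=\frac{|E|^2+s\beta}\nu\ge0,\qquad b=\frac{s\alpha}\nu>0 .
\]
Then $a+bz=E/(E+s)$, so that $a^2+2\lambda ab+b^2=|E|^2/\nu$. By both parts of (H1),
\begin{align*}
\langle w,\Delta\rangle&=a\langle w_0,\Delta\rangle+\langle w-aw_0,\Delta\rangle\\
&\le a\lambda\|w_0\|^2+\frac1{2b}\|w-aw_0\|^2+\frac b2\|w_0\|^2\\
&=\frac1{2s\alpha}\Bigl(\nu\|w\|^2-2(|E|^2+s\beta)\langle w,w_0\rangle+|E|^2\|w_0\|^2\Bigr)\\
&=\frac1{2s\alpha}\Bigl((2s\lambda\alpha+s^2)\|w\|^2-2s^2\beta\langle w,u\rangle+s^2|E|^2\|u\|^2\Bigr).
\end{align*}
This is the inequality $\Psi\ge0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:main}]
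With $p$ and $\theta$ from Lemma~\ref{lem:clock}, define for $0<r\le t$
\[
w(r)=x(p(r))-y(r),\qquad F(r)=\frac{\|w(r)\|^2}{|D|^2e^{2\lambda p(r)}\theta(r)} .
\]
Note that $x(p(r))\in T$, because $p(r)\in[0,t]$. The function $F$ is continuous, and $F(t)=\|x(t)-y(t)\|^2/|\eps(t)|^2$. So we must show $F(t)\le1$. Since $p'(0)=1$, we have $w(r)=o(r)$ as $r\to0$, while $\theta(r)$ is of order $r^2$. Thus $F$ extends continuously by $F(0)=0$.

Fix a step $(t_k,t_{k+1})$. By \eqref{eq:ode}, $p'-1=p's\beta/\alpha$, so that
\[
w'=p'f(x(p))-u_k=p'\Bigl(f(x(p))-u_k+\frac{s\beta}\alpha u_k\Bigr).
\]
Let $\Psi$ be the quantity of Lemma~\ref{lem:point} at the point $x(p(r))$, with $\alpha=\alpha(r)$ and $\beta=\beta(r)$. Since $p's/\alpha=\mu$,
\[
(\|w\|^2)'=(2\lambda p'+\mu)\|w\|^2+\mu|E|^2\|u_k\|^2-2p'\Psi .
\]
The denominator of $F$ equals $|P_k|^2|E|^2/\theta$, and its logarithmic derivative is $2\lambda p'+\mu$. Therefore
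\[
F'=\theta'v_k-\frac{2p'\theta}{|P_k|^2|E|^2}\,\Psi .
\]
We distinguish two cases.
\begin{itemize}
\item Where $K\ge0$, Lemma~\ref{lem:point}(b) gives $F'\le\theta'v_k$.
\item Where $K<0$, we have $\beta<0$, and so $K'<0$ by \eqref{eq:ode}. Lemma~\ref{lem:point}(a), \eqref{eq:ode} and Lemma~\ref{lem:slack} give
\[
F'\le\theta'v_k-K'\,\frac{2\eta_k(s)}{|P_k|^2}\le\theta'v_k-K'\,m(h_k)(v_k-v_{k+1}).
\]
\end{itemize}
The function $K^-=\max(-K,0)$ is Lipschitz on the step. Almost everywhere, its derivative is $-K'$ where $K<0$, and $0$ elsewhere. Hence
\[
F'\le\theta'v_k+(K^-)'\,m(h_k)(v_k-v_{k+1})\qquad\text{almost everywhere.}
\]
Write $\theta_k=\theta(t_k)$. By \eqref{eq:Kends}, $K^-(t_k)=0$ and $m(h_k)K^-(t_{k+1})\le1-\theta_{k+1}$. By Lemma~\ref{lem:slack}, $v_k\ge v_{k+1}$. Integrating over the step, we obtain
\begin{align*}
F(t_{k+1})-F(t_k)&\le(\theta_{k+1}-\theta_k)v_k+(1-\theta_{k+1})(v_k-v_{k+1})\\
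&=(1-\theta_k)v_k-(1-\theta_{k+1})v_{k+1}.
\end{align*}
The sum over $k$ telescopes. Since $\theta_0=0$ and $\theta_q=1$, it gives $F(t)\le v_0=1$. This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The proof uses (H2) only through $h\le1$ and \eqref{eq:phase}. When $\lambda=0$, we have $0\le\im\Lambda(s)=s-\arctan s\le s^3/3$. For $\lambda_j=0$, Theorem~\ref{th:main} therefore holds under the weaker condition $L_jh+(N-1)L_j^3h^3/3\le1$.
\end{remark}

\subsection{Safety between the nodes, and the infinite horizon}

\begin{corollary}\label{cor:safe}
Let $S\subset\R^n$ be compact and convex, and assume (H0--H2) with $T=S$. Let $j\in U$, $\tilde x^0\in S$, $\delta>0$ and $M\ge\|f_j(\tilde x^0)\|$. Write $\mathcal B(t)=B(\tilde\phi_j(t;\tilde x^0),\rho_j(t;\delta,M))$.
\begin{enumerate}
\item The radius $\rho_j(\cdot;\delta,M)$ is convex on $[kh,(k+1)h]$ for $0\le k<N$.
\item If $\mathcal B(kh)\subseteq S$ for $k=0,\dots,N$, then $\phi_j(t;x^0)\in\mathcal B(t)\subseteq S$ for all $x^0\in B(\tilde x^0,\delta)$ and $t\in[0,\tau]$.
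\end{enumerate}
\end{corollary}

\begin{proof}
Take $L=1$, and first let $|\lambda|<1$. Inside a step, $\eps''(t)=ze^{zt}$. So $\eps/\eps''=D/z^2$, which has positive real part by Lemma~\ref{lem:D}(2). Hence $|\eps|''\ge\re(\eps''\bar\eps)/|\eps|>0$. Convexity of $|\eps|$ for $\lambda=\pm1$ follows by continuity in $\lambda$. As $\delta e^{\lambda t}$ is convex, item~1 is proved.

The center of $\mathcal B(t)$ is affine on each step, and $S$ is convex. As in \cite[Corollary 1]{LDCF}, item~1 then gives $\mathcal B(t)\subseteq S$ for all $t\in[0,\tau]$. Let $\delta'=\|x^0-\tilde x^0\|<\delta$. Let $t^*\le\tau$ be the largest time such that the solutions issued from $x^0$ and $\tilde x^0$ both stay in $S$ on $[0,t^*]$. By Theorem~\ref{th:main} with radius $\delta'$, both lie in the interior of $\mathcal B(t)$ for $t\le t^*$. They are thus in the interior of $S$ at time $t^*$, which forces $t^*=\tau$. The case $\|x^0-\tilde x^0\|=\delta$ follows by continuous dependence on the initial point.
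\end{proof}

In the next statement, one mode is applied forever, and (H2) is not assumed.

\begin{corollary}\label{cor:inf}
Let $f$ satisfy (H1) on $\R^n$ with $\lambda<0$, and let $L^2h\le|\lambda|/6$. Then
\[
\sup_{t\ge0}\|\phi(t;\tilde x^0)-\tilde\phi(t;\tilde x^0)\|\le\|f(\tilde x^0)\|\,\sup_{t\ge0}|\eps(t)| .
\]
If $n\ge2$, equality holds for the affine field of Theorem~\ref{th:main}.
\end{corollary}

\begin{proof}
We may take $L=\|f(\tilde x^0)\|=1$. Let $\kappa=|\lambda|\le1$, so that $h\le\kappa/6$ and $\kappa h\le1/6$. The largest $N$ satisfying (H2) has $Nh>(1-h)/h\ge5/\kappa$. Theorem~\ref{th:main} therefore covers the times $t\le5/\kappa$.

Next, $|1+hz|^2\le1-11\kappa h/6$, so that $|P_k|\le e^{1/6}e^{-11\kappa r/12}$ on the $k$-th step. Also $\int_0^ts\,dr\le ht/2$, with equality at the nodes. For $t\ge5/\kappa$, the error is thus at most
\[
\eps_{\rm cl}(t)\le e^{1/6}e^{-11\kappa t/12}\,\frac{ht}2\le5e^{-53/12}\frac h{2\kappa}<0.07\,\frac h{2\kappa}.
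\]
Now take $t=qh$ with $q=\lceil1/(\kappa h)\rceil$, so that $1/\kappa\le t\le5/\kappa$. For $r<t$, we have $e^{-\kappa(t-r)}\ge(1-\kappa h)^{q-k}$ and $|P_k|\ge(1-\kappa h)^k$. Their product is at least $(1-\kappa h)^{1+1/(\kappa h)}\ge(5/6)^7$. By Lemma~\ref{lem:D}(2), whose first inequality extends to $\kappa=1$ by continuity,
\[
|\eps(t)|\ge\cos(1)\,(5/6)^7\frac h{2\kappa}>0.15\,\frac h{2\kappa}.
\]
So the error after time $5/\kappa$ is also below $\sup|\eps|$. For the affine field, the error equals $|\eps(t)|$ at all times.
\end{proof}

\section{Application to control synthesis}\label{sec:appl}

Let $R\subseteq S$ be compact sets, with $S$ convex. The control problem of \cite{LDCF} is to bring every state of $R$ back to $R$ without leaving $S$. We follow their synthesis scheme, with the new radius.

Let $\pi=j_1\cdots j_k$ be a pattern and $B(\tilde x^0,\delta^0)$ a ball, with $\delta^0>0$. For $l=1,\dots,k$ and $t\in[0,\tau]$, define
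\[
M_l=\|f_{j_l}(\tilde x^{l-1})\|,\qquad
\mathcal B_l(t)=B\bigl(\tilde\phi_{j_l}(t;\tilde x^{l-1}),\,\rho_{j_l}(t;\delta^{l-1},M_l)\bigr),
\]
and let $\tilde x^l$ and $\delta^l$ be the center and the radius of $\mathcal B_l(\tau)$. We call $\pi$ \emph{safe} for the initial ball if $\mathcal B_l(qh)\subseteq S$ for all $1\le l\le k$ and all $q=0,\dots,N$.

\begin{theorem}\label{th:pattern}
Assume (H0--H2) with $T=S$.
\begin{enumerate}
\item If $\pi$ is safe for $B(\tilde x^0,\delta^0)$ and $x^0$ lies in this ball, then $\phi_\pi(t;x^0)\in S$ for $0\le t\le k\tau$, and $\phi_\pi(k\tau;x^0)\in B(\tilde x^k,\delta^k)$.
\item Suppose that $n\ge2$ and that the modes of $\pi$ are pairwise distinct. Then there is an affine switched system, with the same numbers $\lambda_{j_l},L_{j_l},M_l$, for which some trajectory issued from $B(\tilde x^0,\delta^0)$ ends at distance exactly $\delta^k$ from the final Euler point.
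\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows by applying Corollary~\ref{cor:safe} to each period in turn.

For item 2, we work in $\mathbb C$ and extend to $\R^n$ as in Theorem~\ref{th:main}. Define the fields successively by $f_{j_l}(w)=z_{j_l}(w-a_{l-1})+b_l$, where $|b_l|=M_l$ and $a_{l-1}$ is the Euler point of the new system at time $(l-1)\tau$. The errors $w_l$ at the times $l\tau$ satisfy
\[
w_l=e^{z_{j_l}\tau}w_{l-1}+b_l\,\eps_{j_l}(\tau).
\]
Start with $|w_0|=\delta^0$, and choose the argument of each $b_l$ so that the two terms are aligned. Then $|w_l|=\delta^l$ for every $l$.
\end{proof}

\begin{corollary}
Assume (H0--H2) with $T=S$. Suppose that $R$ is covered by finitely many balls of positive radius, each having a safe pattern whose final ball lies in $R$. Then every trajectory starting in $R$ can be controlled so that it stays in $S$ forever and returns to $R$ at uniformly bounded intervals.
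\end{corollary}

\begin{proof}
Apply the pattern of a ball containing the current state. By Theorem~\ref{th:pattern}, the trajectory stays in $S$ and ends in $R$, where the procedure is repeated.
\end{proof}

This certificate consists of finitely many inclusions of balls. It needs neither a convexity test nor an overapproximation of the states reachable from $S$. The numbers $e^{\lambda_jqh}$ and $|\eps_j(qh)|$ can be tabulated once for each mode.

\section{Analysis and comparison of the radii}\label{sec:cmp}

\subsection{Earlier radii}

Theorem 1 of \cite{LDCF} concerns one Euler step. Let $C=L\sup_S\|f\|$. The three formulas given there for the radius, which we denote by $\rho_{\rm old}$, are the solutions of
\[
(\rho_{\rm old}^2)'=(2\lambda+\kappa)\rho_{\rm old}^2+\frac{C^2t^2}\kappa,\qquad\rho_{\rm old}(0)=\delta,
\]
where $\kappa=|\lambda|$ if $\lambda\ne0$, and $\kappa=1$ if $\lambda=0$. Let $\rho_{\rm cl}(t)=\delta e^{\lambda t}+M\eps_{\rm cl}(t)$ be the classical radius \eqref{eq:classical}.

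\begin{proposition}
We have $\rho(t;\delta,M)\le\rho_{\rm cl}(t)$, with strict inequality if $|\lambda|<L$, $M>0$ and $t>0$. If $N=1$ and $LM\le C$, then also $\rho_{\rm cl}(t)\le\rho_{\rm old}(t)$ on $[0,\tau]$.
\end{proposition}

\begin{proof}
The first claim is the triangle inequality in \eqref{eq:int}. It is strict when $z$ is not real, since the argument of the integrand is then not constant. For $N=1$, we have $\rho_{\rm cl}'\le\lambda\rho_{\rm cl}+Ct$. Young's inequality gives $(\rho_{\rm cl}^2)'\le(2\lambda+\kappa)\rho_{\rm cl}^2+C^2t^2/\kappa$, and the second claim follows by comparison.
\end{proof}

Theorem~\ref{th:main} can also be restarted at every node, with the current value of $\|f_j(y_k)\|$. Used in this way, it needs only $L_jh\le1$, and its radii never exceed those of \cite{LDCF} as long as the nodes lie in $S$.

Table~\ref{tab} evaluates the three formulas for one step. Most of the numerical gain over \cite{LDCF} is already obtained by the classical estimate. Theorem~\ref{th:main} removes the remaining slack, and shows that any further gain for these centers requires more information about the field.

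\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\lambda$ & radius of \cite{LDCF} & classical radius & exact worst case\\
\hline
$-1/2$ & 0.769 & 0.426 & 0.418\\
$0$ & 0.661 & 0.500 & 0.486\\
$1/2$ & 1.008 & 0.595 & 0.582\\
\hline
\end{tabular}
\caption{The three radii for $N=1$, $L=M=C=t=1$ and $\delta=0$.}\label{tab}
\end{table}

\subsection{The step-size condition}

The three linear examples of \cite{LDCF} are the DC-DC converter ($L<0.34$, $\tau=0.5$), the two-tank system ($L\le\sqrt3$, $\tau=0.2$) and the helicopter ($L=1$, $\tau=0.1$). They all have $L\tau\le1$, so they satisfy (H2) for every $N$. In general, (H2) has the right order of magnitude.

\begin{proposition}\label{prop:need}
Theorem~\ref{th:main} becomes false if the right-hand side of (H2) is replaced by any constant larger than $4\pi$.
\end{proposition}

\begin{proof}
Take $L=M=1$, $\delta=0$ and $\lambda=-1/\sqrt2$, so that $z^2=-i$. Let $h=\sqrt{4\pi/N}$, $\tau=Nh$ and $N\to\infty$. The left-hand side of (H2) tends to $4\pi$. For fixed $\zeta\in\mathbb C$,
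\[
e^{-\zeta\tau}(1+h\zeta)^N=\exp\bigl(-2\pi\zeta^2+O(h)\bigr).
\]
With $\zeta=z$, this gives $e^{-\lambda\tau}|\eps(\tau)|\to0$. The field $f(x)=\lambda x+u_0$, with $\|u_0\|=1$, also satisfies (H1) with these constants. With $\zeta=\lambda$, we see that its Euler error from the origin at time $\tau$, multiplied by $e^{-\lambda\tau}$, tends to $\sqrt2\,(1-e^{-\pi})>0$.
\end{proof}

\section{Final remarks}\label{sec:fr}

Under (H2), a planar spiral is the worst case for Euler's method among all autonomous fields with given Lipschitz constant, OSL constant and initial speed. This fixes the optimal radius of the Euler ball over one sampling period.

Two questions remain open. The first is the exact worst case at a given time beyond the range of (H2), where the spiral formula can fail. The second is the exact worst case for patterns that return to an earlier mode. For these, Theorem~\ref{th:pattern} gives a valid radius, which we do not claim to be optimal. We have not rerun the synthesis experiments of \cite{LDCF}.

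\end{document}
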